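# FASO: A Factor-Aware Spectral Optimizer That Matches the Best Kronecker Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Several recent optimizers whiten a gradient matrix with two learned Kronecker factors and then take a spectral step. The aim is to perform as if the right factors had been known in advance, but existing analyses do not establish this. We introduce **FASO** (Factor-Aware Spectral Optimizer), which adds one term to each half of the usual log-determinant factor recursion. The new terms are built from the layer's activations and backpropagated errors. For layers of bounded aspect ratio, FASO matches the rate of spectral descent in every Kronecker geometry simultaneously, up to logarithmic factors and lower-order terms. This holds for convex objectives and for nonconvex objectives whose curvature is dominated by the Fisher matrix. We also prove that gradients alone do not suffice. On convex problems with an $n\times n$ layer, FASO attains the optimal rate $\widetilde O(n^{1/2}/\sqrt T)$, while any method that observes only losses and gradient matrices has worst-case error $\Omega(n^{0.63}/\sqrt T)$, whatever its memory and running time. The obstruction comes from Hurwitz's problem on sums of squares.

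## 1. Introduction

Muon (Jordan et al., 2024) updates a weight matrix by steepest descent in the spectral norm (Bernstein & Newhouse, 2024). That norm depends on the coordinates of the layer's inputs and outputs, which can be badly scaled. FISMO (Xu et al., 2026) therefore uses the trust region

$$\min_{\Delta\in\mathbb R^{m\times n}}\ \langle G,\Delta\rangle\quad\text{s.t.}\quad\|P^{1/2}\Delta Q^{1/2}\|_2\le\eta, \tag{1}$$

with $P,Q\succ0$ fitted to the Fisher matrix in log-determinant divergence. The rate stated for FISMO has the same order as Muon's. It is measured in the unwhitened norm, and its constants deteriorate as the factors become anisotropic. It therefore leaves the purpose of learning $(P,Q)$ unproved.

> **Can an optimizer with Kronecker-sized state converge as fast as spectral descent in the best geometry $(P,Q)$, without being told that geometry? What must it observe in order to do so?**

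Our answer uses the fact that backpropagation produces the gradient as a product $G=YX^\top$ of errors and activations. With the two factors, learning the geometry costs only logarithms in the leading term. With only their product, it costs a power of the dimension.

### 1.1 Main Contributions

- **A competitive factor recursion.** One learned trust region contains a suitably scaled spectral ball of every geometry, for any input sequence (Theorem 4.1). This gives a regret bound against all geometries at once (Theorem 4.2).
- **Convergence theory.** FASO uses $O(m^2+n^2)$ memory. Its leading terms are free of condition numbers in both the nonconvex and the convex setting (Theorems 5.4 and 5.5). In the nonconvex setting, the competing geometry may change from point to point.
- **Optimality and separation.** The leading term of the convex rate is optimal up to logarithms. No gradient-only method attains it (Theorem 6.1). This class of methods includes Adam, Muon, Shampoo, KL-Shampoo, FISMO and full-matrix AdaGrad.

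The table summarizes the convex results for $n\times n$ layers. Here $\sigma$ is the size of the oracle's output and $D$ is the distance to a minimizer, both measured in the best geometry.

| The optimizer observes | Leading term of the minimax error |
|---|---|
| gradients and the best geometry | $\Theta(\sigma D\,n^{1/2}/\sqrt T)$ |
| activations and errors | $\widetilde\Theta(\sigma D\,n^{1/2}/\sqrt T)$, attained by FASO |
| losses and gradients only | $\Omega(\sigma D\,n^{0.63}/\sqrt T)$ |

**Notation.** Let $d=m+n$ and $r=\min(m,n)$. We write $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. A *geometry* is a pair of positive definite matrices $P\in\mathbb R^{m\times m}$, $Q\in\mathbb R^{n\times n}$. It defines

$$\|U\|_{P,Q}=\|P^{1/2}UQ^{1/2}\|_2,\qquad \|G\|^*_{P,Q}=\|P^{-1/2}GQ^{-1/2}\|_*,\qquad \kappa_{P,Q}=\tfrac12\big(\operatorname{tr}P^{-1}+\operatorname{tr}Q^{-1}\big).$$

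## 2. Related Work

**Matrix-Parameter Optimizers.** Shampoo (Gupta et al., 2018) has a regret bound in the given coordinates. Its one-sided variants achieve $O(D\operatorname{tr}(\sum_tG_tG_t^\top)^{1/2})$ on the ordinary spectral ball of radius $D$ (Xie et al., 2025; An et al., 2025; Jiang et al., 2026). An ill-conditioned change of input and output coordinates can inflate these bounds arbitrarily. FISMO and KL-Shampoo (Lin et al., 2025) use the flip-flop equations of Dutilleul (1999). Newton–Muon (Du & Su, 2026) whitens with activations, and Go-MUON (Che, 2026) whitens with both activations and errors. Input whitening is known to remove ill-conditioning in least squares (Sengupta et al., 2026). We know of no earlier guarantee that matches spectral descent in an arbitrary unknown two-sided geometry.

**Natural Gradient and Invariant Methods.** K-FAC (Martens & Grosse, 2015) builds Kronecker factors from activations and errors by treating them as independent. We assume no independence. Full-matrix invariant learners achieve regret $\widetilde O\big((mn\sum_t\langle G_t,U\rangle^2)^{1/2}\big)$ (Kotłowski, 2017; Mhammedi & Koolen, 2020). In the setting of the table, this gives $\sigma Dn^{3/2}/\sqrt T$ with $n^4$ memory. We obtain $\sigma Dn^{1/2}/\sqrt T$ with $n^2$ memory.

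**Sources of the Techniques.** Our update builds on matrix exponentiated gradient (Tsuda et al., 2005), its use on symmetric dilations (Hazan et al., 2012), and parameter-free potentials (McMahan & Orabona, 2014). The log-determinant counting argument is standard (Hazan et al., 2007). For single tokens, our recursion resembles an online computation of $\ell_4$ Lewis weights (Woodruff & Yasuda, 2023). The algebraic identities in our lower bound come from Hrubeš (2024) and Gaspers (2026). Our contribution there is their connection to optimization.

## 3. Preliminaries

We minimize $\mathcal L(W)=\mathbb E\,\ell(W;\xi)$ over $W\in\mathbb R^{m\times n}$.

**Factored Gradients.** A linear layer applied to $b$ tokens has activations $X\in\mathbb R^{n\times b}$ and backpropagated errors $Y\in\mathbb R^{m\times b}$. Its gradient is $G=YX^\top$. We measure the pair in a geometry by

$$\Gamma_{P,Q}(Y,X)=Y^\top P^{-1}Y+X^\top Q^{-1}X,\qquad \sigma_{P,Q}(Y,X)=\tfrac12\|\Gamma_{P,Q}(Y,X)\|_F .$$

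This is the factored form of the whitened Frobenius norm. Indeed, by Lemma A.1,

$$\|P^{-1/2}GQ^{-1/2}\|_F=\min_{YX^\top=G}\sigma_{P,Q}(Y,X). \tag{2}$$

For one token, $\sigma_{P,Q}$ is the average of the squared lengths of the whitened activation and the whitened error.

**Fisher Geometry.** The empirical Fisher matrix is $F_W=\mathbb E[\operatorname{vec}(G)\operatorname{vec}(G)^\top]$. Its quadratic form is $\Delta\mapsto\mathbb E\langle G,\Delta\rangle^2$. We never assume that $F_W$ is close to a Kronecker product.

## 4. Theoretical Framework

### 4.1 Learning the Trust Region Online

In round $t=1,\dots,T$, a learner proposes $\Delta_t$. It then receives an arbitrary pair $(Y_t,X_t)$ and pays $\langle G_t,\Delta_t\rangle$, where $G_t=Y_tX_t^\top$. To compete with (1) in every geometry, we must settle two questions.

- **[Q1]** Can one pair of learned factors account for all geometries?
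- **[Q2]** Which update exploits these factors while they are still changing?

### 4.2 Competing with the Best Kronecker Factors

Fix a damping $\mu>0$. Start from $P_0=\mu I_m$, $Q_0=\mu I_n$ and $M_0=0$. In round $t$, set

$$\Gamma_t=\Gamma_{P_{t-1},Q_{t-1}}(Y_t,X_t),\qquad c_t=1/\max\{1,\|\Gamma_t\|_2\},$$

and update

$$\boxed{P_t=P_{t-1}+c_t^2\,Y_t\Gamma_tY_t^\top,\qquad Q_t=Q_{t-1}+c_t^2\,X_t\Gamma_tX_t^\top,\qquad M_t=M_{t-1}+c_tG_t.} \tag{3}$$

With time indices dropped, the increments expand as

$$Y\Gamma Y^\top=GQ^{-1}G^\top+(YY^\top)P^{-1}(YY^\top),\qquad X\Gamma X^\top=G^\top P^{-1}G+(XX^\top)Q^{-1}(XX^\top). \tag{4}$$

The first terms are the statistics used by FISMO and KL-Shampoo. The second terms are our addition.

**Theorem 4.1 (One trust region for all geometries).** *Suppose $\|Y_t\|_F^2+\|X_t\|_F^2\le g$ for all $t$, and let $\Lambda\ge d\log(1+gT/(d\mu))$. Then:*

1. *$\log\det(P_T/\mu)+\log\det(Q_T/\mu)\le\Lambda$.*
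2. *At most $2\Lambda$ rounds have $c_t<1$. There are none if $\mu\ge g$.*
3. *For every geometry $(P,Q)$ and every $U$,*

$$\|P_T^{1/2}UQ_T^{1/2}\|_*\le\rho_{P,Q}\,\|U\|_{P,Q},\qquad \rho_{P,Q}:=\mu\kappa_{P,Q}+\Big(2\Lambda\sum_{t=1}^T\sigma_{P,Q}(Y_t,X_t)^2\Big)^{1/2}.$$

The proof is in Appendix B. Part 3 answers [Q1]: the nuclear ball of radius $\eta$ in the learned geometry contains the spectral ball of radius $\eta/\rho_{P,Q}$ in every geometry $(P,Q)$.

### 4.3 Competing with the Best Update

For [Q2], we minimize $\langle M_{t-1},\cdot\rangle$ softly over the learned nuclear ball. Fix a radius $\eta>0$ and an offset $\zeta\ge1$. Compute a thin singular value decomposition

$$P_{t-1}^{-1/2}M_{t-1}Q_{t-1}^{-1/2}=O_1\operatorname{diag}(s_1,\dots,s_r)\,O_2^\top,$$

and propose

$$\Delta_t=-\frac{2\eta}{z_{t-1}}\,P_{t-1}^{-1/2}\,O_1\operatorname{diag}(\sinh s_i)\,O_2^\top\,Q_{t-1}^{-1/2},\qquad z_{t-1}=\zeta+d-2r+2\sum_{i=1}^r\cosh s_i. \tag{5}$$

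Like FISMO, this step whitens the momentum, transforms its singular values and maps back. The transformation is a normalized $\sinh$ in place of the polar map. By construction,

$$\|P_{t-1}^{1/2}\Delta_tQ_{t-1}^{1/2}\|_*\le\eta. \tag{6}$$

**Theorem 4.2 (Regret against all geometries).** *In the setting of Theorem 4.1, let $(P,Q)$ and $U$ be arbitrary, possibly chosen in hindsight. If $\rho\ge\rho_{P,Q}$, $D\ge\|U\|_{P,Q}$ and $\rho D\le\eta$, then*

$$\sum_{t=1}^Tc_t\langle G_t,\Delta_t-U\rangle\le\rho D\log\zeta+\frac{\eta(d+\Lambda)}{\zeta}.$$

The proof is in Appendix C.

**Remark 4.3.** The radius $\eta$ may be a gross overestimate. Increasing $\zeta$ in proportion keeps the second term fixed and costs only a logarithm in the first.

## 5. FASO Algorithm

### 5.1 Algorithm Design

A natural gradient step minimizes the Fisher model

$$\varphi(\Delta)=\mathbb E\big[\langle G,\Delta\rangle+\tfrac L2\langle G,\Delta\rangle^2\big].$$

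This model is convex even when $\mathcal L$ is not. Its stochastic gradient is a scalar multiple of $G$, so it is again available in factored form. FASO spends each batch on one pass of the online learner over this model.

> **Algorithm 1: FASO**
>
> **Input:** $W_0$; number of steps $T$; batch size $B$; parameters $L,\eta,\mu,\zeta$.
>
> For $k=1,\dots,T$:
>
> 1. Reset $P_0=\mu I_m$, $Q_0=\mu I_n$, $M_0=0$.
> 2. For $t=1,\dots,B$:
>    - Compute $\Delta_t$ by (5).
>    - Draw fresh factors $(Y_t,X_t)$ at $W_{k-1}$, and set $a_t=1+L\langle G_t,\Delta_t\rangle$.
>    - Apply (3) to the pair $(\sqrt{a_t}\,Y_t,\sqrt{a_t}\,X_t)$.
> 3. Set $W_k=W_{k-1}+\frac1B\sum_{t=1}^B\Delta_t$.

The parameters chosen below ensure that $a_t\in[0,2]$.

**Cost.** The state has $O(m^2+n^2)$ entries. An inner round with $b\le d$ tokens needs a constant number of matrix products and decompositions of order at most $d$.

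**Several Layers.** Place the weights of all layers, and likewise their factors, along block diagonals. Updates (3) and (5) preserve this structure. The upper bounds below therefore apply to a whole network, with $d$ the sum of the layer dimensions and with the cross-layer blocks of $F_W$ included.

### 5.2 Convergence Analysis

**Assumption 5.1 (Finite gap).** $\mathcal L$ is differentiable, and $\mathcal L(W_0)-\inf\mathcal L\le R$ for some $R>0$.

**Assumption 5.2 (Factored oracle).** Each call at $W$ uses fresh randomness. It returns $(Y,X)$ with $\mathbb E[YX^\top]=\nabla\mathcal L(W)$ and $\|Y\|_F^2+\|X\|_F^2\le g$.

**Assumption 5.3 (Fisher smoothness).** For all $W$ and $\Delta$, with $G$ drawn at $W$,

$$\mathcal L(W+\Delta)\le\mathcal L(W)+\langle\nabla\mathcal L(W),\Delta\rangle+\tfrac L2\,\mathbb E\langle G,\Delta\rangle^2 .$$

Assumption 5.3 expresses the premise of natural gradient methods, and it covers the damped Fisher matrix. To see this, append columns $\mu_0^{1/4}u$ to $Y$ and $\mu_0^{1/4}v$ to $X$, where $u,v$ are independent random sign vectors. The mean of $G$ is unchanged, and $F_W$ becomes $F_W+\mu_0I$. For this augmented oracle, every objective that is $L_0$-smooth in the Frobenius norm satisfies the assumption with $L=L_0/\mu_0$.

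Our competitor may use a different geometry at each point. A measurable map $W\mapsto(P(W),Q(W))$ is a *$(\sigma,\tau,\kappa)$-field* if, at every $W$,

$$\sigma_{P,Q}(Y,X)\le\sigma\ \text{ a.s.},\qquad \mathbb E\langle G,U\rangle^2\le\tau^2\|U\|_{P,Q}^2\ \text{ for all }U,\qquad\kappa_{P,Q}\le\kappa.$$

Thus $L\tau^2$ is a smoothness constant in the norm of (1). We measure stationarity in the field's own dual norm:

$$\mathcal E_T=\frac1T\sum_{k=0}^{T-1}\mathbb E\,\|\nabla\mathcal L(W_k)\|^*_{P(W_k),Q(W_k)}.$$

A method that is *given* the field, and applies (1) to batch gradients with a tuned radius, has the standard guarantee (Appendix D)

$$\mathcal E_T\le\tau\sqrt{2LR/T}+2\sigma\sqrt{r/B}. \tag{7}$$

**Theorem 5.4 (Main convergence theorem).** *Under Assumptions 5.1–5.3, put $\Lambda=d\log(1+B/d)$. Run Algorithm 1 with*

$$\eta=RB/T,\qquad\mu=g\max\{2,L\eta/2\},\qquad\zeta=d+\Lambda.$$

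*Then, simultaneously for every $(\sigma,\tau,\kappa)$-field,*

$$\mathcal E_T\le2\tau\sqrt{\frac{LR}{T}}+(2+\log\zeta)\left[\sigma\sqrt{\frac{8\Lambda}{B}}+g\kappa\Big(\frac2B+\frac{LR}{2T}\Big)\right].$$

For convex losses, the outer loop is unnecessary. *Single-loop FASO* runs (3) and (5) once for $T$ rounds, drawing $(Y_t,X_t)$ at $W_t=W_0+\Delta_t$.

**Theorem 5.5 (Convex objectives).** *Let each $\ell(\cdot;\xi)$ be convex. Suppose the oracle draws a fresh $\xi$ and returns factors with $YX^\top\in\partial\ell(W;\xi)$ and $\|Y\|_F^2+\|X\|_F^2\le g$. Fix $\epsilon>0$, and put $\Lambda=d\log(1+gT/(d\mu))$ and $\zeta=1+\eta(d+\Lambda)/\epsilon$.*

*Let $W_\star$ and $(P,Q)$ be any point and geometry such that $\sigma_{P,Q}(Y,X)\le\sigma$ always, $\|W_\star-W_0\|_{P,Q}\le D$, and $D(\mu\kappa_{P,Q}+\sigma\sqrt{2\Lambda T})\le\eta$. Define*

$$\mathcal B=\Big(\sigma D\sqrt{\frac{2\Lambda}{T}}+\frac{\mu\kappa_{P,Q}D}{T}\Big)\log\zeta+\frac\epsilon T .$$

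*Single-loop FASO then satisfies the following.*

1. *If $\mu=g$, then $\mathbb E\,\mathcal L\big(\frac1T\sum_tW_t\big)-\mathcal L(W_\star)\le\mathcal B$.*
2. *For any $\mu>0$ and every cap $h>0$, with $\xi$ a fresh sample,*

$$\frac1T\sum_{t=1}^T\mathbb E\min\{\ell(W_t;\xi)-\ell(W_\star;\xi),\,h\}\le\mathcal B+\frac{2h\Lambda}{T}.$$

Both theorems are proved in Appendix D.

**Remarks.** The parameters in Theorem 5.4 involve neither the field nor $\sigma,\tau,\kappa$. When $m\asymp n$, its leading terms agree with (7) up to logarithms. Conditioning enters through $g\kappa$, and only at order $1/B+1/T$.

In part 2 of Theorem 5.5, a very small $\mu$ moves all dependence on conditioning inside logarithms. Without a cap, some lower-order term polynomial in the scale uncertainty is unavoidable, even in dimension one (Carmon & Hinder, 2024, Theorem 3).

## 6. Further Discussion on FASO: An Information Perspective

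The additional terms in (4) cannot be computed from $G$. We now show that no rule based on $G$ alone can replace them.

A *$(\sigma,D)$-problem* is a convex problem with a factored oracle for which some geometry satisfies $\sigma_{P,Q}(Y,X)\le\sigma$ always and $\|W_\star\|_{P,Q}\le D$ for a minimizer $W_\star$. A *gradient-only* method may inspect each sampled function $\ell(\cdot;\xi)$ completely, including its values and gradients at all points, but it does not see $(Y,X)$. The *error* of a method is $\mathbb E\mathcal L(\widehat W)-\mathcal L(W_\star)$, where $\widehat W$ is its output after $T$ samples.

**Theorem 6.1 (Optimality and separation).** *Let $T\ge d$. For every possibly randomized method of each type below, there are $\sigma,D>0$ and a $(\sigma,D)$-problem on which its error is at least as stated. The values of $\sigma$ and $D$ depend only on the dimensions.*

1. *Methods given the geometry and the factors: $\frac1{16}\sigma D\sqrt{r/T}$.*
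2. *Methods given the factors: $\frac1{23}\sigma D\sqrt{\max(m,n)/T}$.*
3. *Gradient-only methods, for $m=n$ sufficiently large: $c\,\sigma D\,n^{0.63}/\sqrt T$, with $c>0$ an absolute constant. These problems satisfy $g\kappa_{P,Q}\le\sigma n^{O(1)}$.*
4. *Gradient-only methods, for $m=n$, with no restriction on conditioning: $\sigma D\,n^{1/\sqrt2-o(1)}/\sqrt T$.*

The proof is in Appendix E. Parts 1–3 are self-contained. Part 4 uses an identity from a preprint of Gaspers (2026), which we state there.

Part 1 is matched by stochastic gradient descent in whitened coordinates, by (2). Part 2 shows that the leading term of Theorem 5.5 is optimal up to logarithms for every shape of layer. On the problems of part 3, with $T$ a sufficiently large polynomial in $n$, FASO has error $\widetilde O(\sigma D\sqrt{n/T})$. Its worst-case error on this family is thus smaller than that of every gradient-only method by a factor $n^{0.13-o(1)}$.

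The construction behind part 3 is a fixed list of gradient matrices $C_1,\dots,C_N$. For each sign vector $y$, some change of input and output coordinates turns a large corner of every $C_j$ into $y_jI$. The same gradients are therefore small in $2^N$ geometries, each of which favors a different solution. The factors identify the relevant geometry, and their product does not.

## 7. Conclusions

Adding two terms to the log-determinant recursion yields an optimizer that competes with spectral descent in every Kronecker geometry. The new terms use activations and errors, and methods without this information lose a polynomial factor in the worst case.

Our results are theoretical, and we report no experiments. The lower bounds concern convex excess loss; we do not claim a corresponding separation for stationarity. The exact gradient-only exponent remains open. By Appendix E, a gradient-only rate with leading term $O(\sigma Dn^{1-\delta}/\sqrt T)$ would imply a lower bound $N^{1+\Omega(\delta)}$ for Hurwitz's problem over $\mathbb C$. Such a bound implies exponential lower bounds for noncommutative circuits computing the permanent (Hrubeš et al., 2011).

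## Impact Statement

This is a mathematical study of optimization methods. We see no particular societal risk arising from it.

## A. Preliminary Lemmas on Matrix Analysis

We use three standard facts (Bhatia, 1997).

- Hölder's inequality gives $|\langle A,C\rangle|\le\|A\|_2\|C\|_*$ and $\|AUC\|_*\le\|A\|_F\|U\|_2\|C\|_F$.
- For symmetric $A\preceq C$, we have $\operatorname{tr}e^A\le\operatorname{tr}e^C$.
- For symmetric $A$ and $C$, the Golden–Thompson inequality states that $\operatorname{tr}e^{A+C}\le\operatorname{tr}(e^Ae^C)$.

**Lemma A.1.** *Identity (2) holds, with the minimum taken over factorizations with any number of columns.*

*Proof.* Put $A=Y^\top P^{-1}Y$ and $C=X^\top Q^{-1}X$. Then

$$\|P^{-1/2}GQ^{-1/2}\|_F^2=\langle A,C\rangle\le\tfrac14\|A+C\|_F^2.$$

Given a singular value decomposition $P^{-1/2}GQ^{-1/2}=O_1\Sigma O_2^\top$, take $Y=P^{1/2}O_1\Sigma^{1/2}$ and $X=Q^{1/2}O_2\Sigma^{1/2}$. Then $A=C=\Sigma$, and equality holds. ∎

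The next lemma accounts for a change of metric. It requires no commutativity.

**Lemma A.2.** *For $V\succ0$, $S\succeq0$ and symmetric $N$,*

$$\operatorname{tr}\exp\big((V+S)^{-1}(N+S)\big)\le\operatorname{tr}\exp(V^{-1}N)+\log\det(V+S)-\log\det V.$$

*Proof.* For $u\in[0,1]$, let $V_u=V+uS$ and $J_u=V_u^{-1}(N+uS)$. Then $\frac{d}{du}J_u=V_u^{-1}S(I-J_u)$. The matrix $\widetilde J_u=V_u^{1/2}J_uV_u^{-1/2}$ is symmetric. By cyclicity of the trace,

$$\frac d{du}\operatorname{tr}e^{J_u}=\operatorname{tr}\big((I-J_u)e^{J_u}V_u^{-1}S\big)=\operatorname{tr}\big((I-\widetilde J_u)e^{\widetilde J_u}\,V_u^{-1/2}SV_u^{-1/2}\big).$$

Since $(1-x)e^x\le1$ for all real $x$, and $S\succeq0$, this is at most $\operatorname{tr}(V_u^{-1}S)=\frac d{du}\log\det V_u$. Integrate over $[0,1]$. ∎

## B. Proof of Theorem 4.1

Let $V_t=\operatorname{diag}(P_t,Q_t)$, $S_t=V_t-V_{t-1}\succeq0$ and $\Lambda_t=\log\det(V_t/\mu)$. For any geometry, write $V=\operatorname{diag}(P,Q)$. Then (3) gives

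$$\operatorname{tr}(V^{-1}S_t)=c_t^2\,\big\langle\Gamma_t,\ \Gamma_{P,Q}(Y_t,X_t)\big\rangle. \tag{8}$$

We apply this identity with three choices of $V$.

**Part 1.** Take $V=I$. Since $0\preceq c_t^2\Gamma_t\preceq I$, we get $\operatorname{tr}S_t\le\|Y_t\|_F^2+\|X_t\|_F^2\le g$. The arithmetic–geometric mean inequality gives

$$\Lambda_T\le d\log\frac{\operatorname{tr}V_T}{d\mu}\le\Lambda.$$

**Part 2.** Take $V=V_{t-1}$, and put $\widetilde S_t=V_{t-1}^{-1/2}S_tV_{t-1}^{-1/2}$. Then $\operatorname{tr}\widetilde S_t=\|c_t\Gamma_t\|_F^2$.

The first diagonal block of $\widetilde S_t$ is $Z(c_t\Gamma_t)Z^\top$, where $Z=\sqrt{c_t}\,P_{t-1}^{-1/2}Y_t$. Since $Z^\top Z\preceq c_t\Gamma_t\preceq I$, this block has norm at most $1$. The same holds for the second block. As $\log(1+x)\ge x/2$ on $[0,1]$,

$$\sum_t\|c_t\Gamma_t\|_F^2\le2\sum_t\log\det(I+\widetilde S_t)=2\Lambda_T\le2\Lambda. \tag{9}$$

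Each round with $c_t<1$ contributes at least $1$ to the left side. If $\mu\ge g$, then $\|\Gamma_t\|_2\le g/\mu\le1$, so $c_t=1$.

**Part 3.** Take an arbitrary geometry. By (8) and $c_t\le1$,

$$\tfrac12\operatorname{tr}(V^{-1}S_t)\le\|c_t\Gamma_t\|_F\;\sigma_{P,Q}(Y_t,X_t).$$

Sum over $t$, and apply Cauchy–Schwarz and (9). Since $\frac12\operatorname{tr}(V^{-1}V_0)=\mu\kappa_{P,Q}$, we obtain $\frac12\operatorname{tr}(V^{-1}V_T)\le\rho_{P,Q}$. Hölder's inequality now gives

$$\|P_T^{1/2}UQ_T^{1/2}\|_*\le\|P_T^{1/2}P^{-1/2}\|_F\,\|U\|_{P,Q}\,\|Q^{-1/2}Q_T^{1/2}\|_F\le\tfrac12\operatorname{tr}(V^{-1}V_T)\,\|U\|_{P,Q}.\qquad∎$$

## C. Proof of Theorem 4.2

Keep the notation of Appendix B, and define

$$N_t=\begin{pmatrix}0&M_t\\M_t^\top&0\end{pmatrix},\qquad H_t=N_t-N_{t-1}.$$

The eigenvalues of $V_t^{-1/2}N_tV_t^{-1/2}$ are the singular values of $P_t^{-1/2}M_tQ_t^{-1/2}$, their negatives, and $d-2r$ zeros. Hence $z_t=\zeta+\operatorname{tr}\exp(V_t^{-1}N_t)$, and $z_0=\zeta+d$.

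**One round.** Let $\widetilde N,\widetilde H,\widetilde S$ denote $N_{t-1},H_t,S_t$ multiplied on both sides by $V_{t-1}^{-1/2}$. Equation (4) gives $S_t\succeq H_tV_{t-1}^{-1}H_t$, that is, $\widetilde S\succeq\widetilde H^2$.

We also have $\|\widetilde H\|_2\le\frac12$. To see this, put $\widetilde Y=P_{t-1}^{-1/2}Y_t$ and $\widetilde X=Q_{t-1}^{-1/2}X_t$. For unit vectors $u,v$,

$$c_t\,u^\top\widetilde Y\widetilde X^\top v\le\tfrac{c_t}4\,\|\widetilde Y^\top u+\widetilde X^\top v\|^2\le\tfrac{c_t}4\cdot2\|\Gamma_t\|_2\le\tfrac12.$$

Apply Lemma A.2 with $V=V_{t-1}$, $S=S_t$ and $N=N_t-S_t$. Then use monotonicity of the trace exponential, Golden–Thompson, and the inequality $e^{x-x^2}\le1+x$ for $|x|\le\frac12$:

$$\begin{aligned}
\operatorname{tr}\exp(V_t^{-1}N_t)-(\Lambda_t-\Lambda_{t-1})&\le\operatorname{tr}e^{\widetilde N+\widetilde H-\widetilde S}\\
&\le\operatorname{tr}\big(e^{\widetilde N}e^{\widetilde H-\widetilde H^2}\big)\\
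&\le\operatorname{tr}e^{\widetilde N}+\operatorname{tr}\big(e^{\widetilde N}\widetilde H\big).
\end{aligned}$$

The upper right block of $e^{\widetilde N}$ is $O_1\operatorname{diag}(\sinh s_i)O_2^\top$. By (5), therefore,

$$\operatorname{tr}\big(e^{\widetilde N}\widetilde H\big)=-\frac{z_{t-1}}\eta\,c_t\langle G_t,\Delta_t\rangle.$$

Since $z_{t-1}\ge\zeta$ and $\Lambda_t\ge\Lambda_{t-1}$, it follows that

$$\log\frac{z_t}{z_{t-1}}\le\frac{z_t-z_{t-1}}{z_{t-1}}\le-\frac{c_t\langle G_t,\Delta_t\rangle}{\eta}+\frac{\Lambda_t-\Lambda_{t-1}}{\zeta}.$$

**Summation.** Using $\log z_0\le\log\zeta+d/\zeta$, we obtain

$$\sum_tc_t\langle G_t,\Delta_t\rangle\le\eta\Big(\log\zeta-\log z_T+\frac{d+\Lambda}\zeta\Big). \tag{10}$$

Let $x=\|P_T^{-1/2}M_TQ_T^{-1/2}\|_2$ and $\theta=\rho D/\eta\in[0,1]$. Since $z_T\ge\max\{\zeta,e^x\}$,

$$\log z_T\ge(1-\theta)\log\zeta+\theta x.$$

Part 3 of Theorem 4.1 gives $-\langle M_T,U\rangle\le x\rho D=\eta\theta x$. Add this inequality to (10). The terms in $x$ cancel, which proves the claim. ∎

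## D. Proofs of the Convergence Theorems

### Proof of Theorem 5.4

Fix a field and an outer step $k$, and condition on $W=W_{k-1}$. Write $(P,Q)$ for the field's value at $W$, and $\nabla$ for $\nabla\mathcal L(W)$.

**The inner run.** By (6) and $P_{t-1},Q_{t-1}\succeq\mu I$,

$$|\langle G_t,\Delta_t\rangle|\le\frac{\eta\|G_t\|_2}{\mu}\le\frac{\eta g}{2\mu}\le\frac1L.$$

Thus $a_t\in[0,2]$. The pair passed to (3) has total squared Frobenius norm at most $2g\le\mu$, and its size $\sigma_{P,Q}$ is at most $2\sigma$. Theorems 4.1 and 4.2 therefore apply with horizon $B$, the stated $\Lambda$, all $c_t=1$, and

$$\rho=\mu\kappa+\sigma\sqrt{8\Lambda B}.$$

**One outer step.** Let $0<D\le\eta/\rho$. By duality, there is a matrix $U$ with $\|U\|_{P,Q}\le D$ and $\langle\nabla,U\rangle=-D\|\nabla\|^*_{P,Q}$.

The function $\varphi_t(\Delta)=\langle G_t,\Delta\rangle+\frac L2\langle G_t,\Delta\rangle^2$ is convex, and its gradient at $\Delta_t$ is $a_tG_t$. Since $\zeta=d+\Lambda$, Theorem 4.2 gives

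$$\sum_{t=1}^B\big(\varphi_t(\Delta_t)-\varphi_t(U)\big)\le\rho D\log\zeta+\eta.$$

The proposal $\Delta_t$ is fixed before sample $t$ is drawn, so $\mathbb E\varphi_t(\Delta_t)=\mathbb E\varphi(\Delta_t)$. Moreover, $\varphi(U)\le-D\|\nabla\|^*_{P,Q}+L\tau^2D^2/2$. Assumption 5.3 and convexity of $\varphi$ yield

$$\mathbb E\mathcal L(W_k)-\mathcal L(W)\le\frac1B\sum_t\mathbb E\varphi(\Delta_t)\le-D\|\nabla\|^*_{P,Q}+\frac{L\tau^2D^2}2+\frac{\rho D\log\zeta}B+\frac RT.$$

**Final bound.** Take full expectations, sum over $k$, and divide by $TD$:

$$\mathcal E_T\le\frac{2R}{TD}+\frac{L\tau^2D}2+\frac{\rho\log\zeta}B.$$

Choose $D=\min\{2\sqrt{R/(L\tau^2T)},\ \eta/\rho\}$. The first term is at most $\tau\sqrt{LR/T}+2\rho/B$. The second is at most $\tau\sqrt{LR/T}$. Finally,

$$\frac\rho B\le\sigma\sqrt{\frac{8\Lambda}B}+g\kappa\Big(\frac2B+\frac{LR}{2T}\Big).\qquad∎$$

### Derivation of (7)

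Let $\widehat G$ be the mean of $B$ samples. By (2) and $\|\cdot\|_*\le\sqrt r\|\cdot\|_F$, we have $\mathbb E\|\widehat G-\nabla\|^*_{P,Q}\le\sigma\sqrt{r/B}$. A solution $\Delta$ of (1), with gradient $\widehat G$ and radius $D$, satisfies

$$\langle\nabla,\Delta\rangle\le-D\|\nabla\|^*_{P,Q}+2D\|\widehat G-\nabla\|^*_{P,Q}.$$

Assumption 5.3 and telescoping give $\mathcal E_T\le R/(TD)+L\tau^2D/2+2\sigma\sqrt{r/B}$. Optimize over $D$. ∎

### Proof of Theorem 5.5

Let $U=W_\star-W_0$ and $e_t=\ell(W_t;\xi_t)-\ell(W_\star;\xi_t)$. Convexity gives $e_t\le\langle G_t,\Delta_t-U\rangle$. Theorem 4.2, with $\rho=\mu\kappa_{P,Q}+\sigma\sqrt{2\Lambda T}$, then gives

$$\sum_tc_te_t\le T\mathcal B.$$

Note that $W_t$ is independent of $\xi_t$.

For part 1, all $c_t$ equal $1$. Take expectations and apply Jensen's inequality.

For part 2, use $\min\{e_t,h\}\le c_te_t+(1-c_t)h$. Part 2 of Theorem 4.1 gives $\sum_t(1-c_t)\le2\Lambda$. Sum and take expectations. ∎

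## E. Proof of Theorem 6.1

### E.1 A Testing Lemma

The following lemma is the usual Assouad argument.

**Lemma E.1.** *Let $a>0$ and $T\ge N$. Suppose matrices $C_1,\dots,C_N$ and $(U_y)_{y\in\{\pm1\}^N}$ satisfy $\langle C_j,U_y\rangle=ay_j$. Put $\delta=\frac14\sqrt{N/T}$.*

*In problem $y$, a sample is a pair $(j,\omega)$. The index $j$ is uniform on $[N]$, and the sign $\omega$ equals $y_j$ with probability $(1+\delta)/2$. The loss is*

$$\ell(W;j,\omega)=|\langle C_j,W\rangle-a\omega|.$$

*Then $U_y$ minimizes problem $y$. Every estimator based on $T$ samples $(j,\omega)$ has error at least $\frac a{16}\sqrt{N/T}$ for some $y$.*

*Proof.* Given $j$, the expected loss is a convex function of $v_j=\langle C_j,W\rangle$. Its minimum is $a(1-\delta)$, attained at $v_j=ay_j$. Its value at $0$ is $a$. Hence the excess is at least $a\delta$ whenever $y_jv_j\le0$.

If $y$ and $y'$ differ only in coordinate $j$, the Kullback–Leibler divergence between their $T$-sample laws is

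$$\frac TN\,\delta\log\frac{1+\delta}{1-\delta}\le\frac{4T\delta^2}N=\frac14.$$

By Pinsker's inequality, their total variation distance is less than $\frac12$. For uniform $y$, the estimator therefore has $y_jv_j\le0$ with probability at least $\frac14$. Averaging over $j$ gives error at least $a\delta/4$. ∎

If $C_j=YX^\top$, this loss equals $|\langle Y,WX\rangle-a\omega|$. It is thus the loss of a linear layer with activations $X$, and backpropagation returns $(\pm Y,X)$.

**Proof of part 1.** Take $N=r$, $C_j=e_je_j^\top$ and $U_y=\sum_jy_je_je_j^\top$. Use the factors $(\pm e_j,e_j)$ and the geometry $(I,I)$. Then $a=\sigma=D=1$. The geometry and the factors reveal nothing beyond $(j,\omega)$, so Lemma E.1 applies. ∎

**Proof of part 2.** By symmetry, assume $m\ge n$. Take $N=m$, $C_j=e_je_1^\top$ and $U_y=ye_1^\top$, with factors $(\pm e_j,e_1)$. These factors again reveal nothing beyond $(j,\omega)$.

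For $P^{-1}=\frac12(I+yy^\top)$ and $Q=I$, we have $\sigma_{P,Q}=1$ and $\|U_y\|_{P,Q}^2=2m/(m+1)\le2$. Apply Lemma E.1 with $a=\sigma=1$ and $D=\sqrt2$, noting that $16\sqrt2<23$. ∎

### E.2 Hiding Many Geometries in One List of Gradients

An *$(N,k,w)$-crossing* consists of matrices $A_i,K_i'\in\mathbb R^{k\times w}$ and $K_i,A_i'\in\mathbb R^{w\times k}$, for $i\in[N]$, such that

$$A_iK_j+K_j'A_i'=\mathbf 1[i=j]\,I_k\qquad\text{for all }i,j. \tag{11}$$

The name follows the "crossing test" in Gaspers (2026). The $(1,1)$ entries of (11) express $I_N$ as a sum of two matrices of rank at most $w$, so $N\le2w$.

**Lemma E.2.** *Suppose an $(N,k,w)$-crossing exists, $n\ge k+w$ and $T\ge2n$. Put $\sigma=\sqrt{2k}$ and $D=1$. Then every gradient-only method has error at least $\frac1{23}\sigma D\sqrt{kN/T}$ on some $n\times n$ $(\sigma,D)$-problem. If the entries of the crossing are bounded by $n^{O(1)}$, then $g\kappa_{P,Q}\le n^{O(1)}$.*

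*Proof.* Pad with zeros so that $n=k+w$. Multiply all $K_j,K_j'$ by a common small positive number, and divide all $A_i,A_i'$ by it, so that

$$\|K_j\|_F^2+\|K_j'\|_F^2\le k\qquad\text{for all }j.$$

This preserves (11). Define

$$C_j=\begin{pmatrix}0&K_j'\\K_j&0\end{pmatrix},\qquad E_y=\begin{pmatrix}I_k&\sum_iy_iA_i\\0&I_w\end{pmatrix},\qquad E_y'=\begin{pmatrix}I_k&0\\\sum_iy_iA_i'&I_w\end{pmatrix}.$$

Block multiplication and (11) give

$$E_yC_jE_y'=\begin{pmatrix}y_jI_k&K_j'\\K_j&0\end{pmatrix}. \tag{12}$$

**Geometry and solution.** Set

$$P^{-1}=E_y^\top E_y,\qquad Q^{-1}=E_y'E_y'^\top,\qquad U_y=E_y^\top\begin{pmatrix}I_k&0\\0&0\end{pmatrix}E_y'^\top.$$

The matrices $P^{1/2}E_y^\top$ and $E_y'^\top Q^{1/2}$ are orthogonal, so $\|U_y\|_{P,Q}=1$. By (12), $\langle C_j,U_y\rangle=ky_j$.

**Factors.** Let $O_1\Sigma O_2^\top$ be a singular value decomposition of (12). Put

$$Y=E_y^{-1}O_1\Sigma^{1/2},\qquad X=(E_y')^{-\top}O_2\Sigma^{1/2}.$$

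Then $YX^\top=C_j$ and $\Gamma_{P,Q}(\pm Y,X)=2\Sigma$. Hence $\sigma_{P,Q}(\pm Y,X)=\|\Sigma\|_F\le\sqrt{2k}$.

**Lower bound.** The matrices $C_j$ do not depend on $y$. Everything a gradient-only method observes is therefore a function of the samples $(j,\omega)$. Lemma E.1 with $a=k$ gives error at least

$$\frac k{16}\sqrt{N/T}\ \ge\ \frac1{23}\sigma D\sqrt{kN/T}.$$

**Conditioning.** If the original entries are polynomially bounded, the rescaling factor can be taken inverse polynomial. Then $C_j$, $E_y^{\pm1}$ and $(E_y')^{\pm1}$ have polynomially bounded norms. Hence $g$ and $\kappa_{P,Q}$ are polynomially bounded. ∎

### E.3 An Explicit Crossing

We follow the method of Hrubeš (2024), which combines anticommuting matrices with a low-rank pattern of zeros. The parameters are chosen for our application.

**Proof of part 3.** Let $q\ge1$ be an integer and $k=2^{10q+1}$. There are pairwise anticommuting orthogonal matrices $\gamma_1,\dots,\gamma_{20q}\in\mathbb R^{k\times k}$ with $\gamma_i^2=I$. For example, take the Jordan–Wigner matrices on $10q$ qubits and regard them as real matrices.

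Index the crossing by the $N=\binom{20q}{4q}$ subsets $S\subset[20q]$ of size $4q$. Let $\gamma_S$ be the ordered product of the $\gamma_i$ with $i\in S$. Counting transpositions gives

$$\gamma_S^2=I,\qquad\gamma_S\gamma_{S'}=(-1)^{|S\cap S'|}\gamma_{S'}\gamma_S.$$

Define the $N\times N$ matrix

$$\Theta_{S,S'}=\frac1{2\,(2q)!}\prod_{i=0}^{2q-1}\Big(\frac{|S\cap S'|}2-i\Big).$$

It equals $\frac12$ on the diagonal. It vanishes when $S\ne S'$ and $|S\cap S'|$ is even. Its entries have absolute value at most $\frac12$, because $\prod_{i<2q}|x-i|\le(2q)!$ for $x\in[0,2q]$.

Each column of $\Theta$ is a polynomial of degree at most $2q$ in the indicator vector of $S$. With $H_2$ the binary entropy function, the rank $\nu$ of $\Theta$ therefore satisfies

$$\nu\le\sum_{i\le2q}\binom{20q}i\le2^{20qH_2(0.1)}\le2^{9.38q}.$$

Using a singular value decomposition, write $\Theta_{S,S'}=u_S^\top v_{S'}$, where $u_S,v_{S'}\in\mathbb R^\nu$ have norm at most $\sqrt N$. Set

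$$A_S=u_S^\top\otimes\gamma_S,\qquad A_S'=u_S\otimes\gamma_S,\qquad K_S=v_S\otimes\gamma_S,\qquad K_S'=v_S^\top\otimes\gamma_S.$$

Then

$$A_SK_{S'}+K'_{S'}A_S'=\Theta_{S,S'}\,(\gamma_S\gamma_{S'}+\gamma_{S'}\gamma_S).$$

For $S=S'$, this equals $I$. For $S\ne S'$, the scalar vanishes when the intersection is even, and the bracket vanishes when it is odd. We have thus built an $(N,k,\nu k)$-crossing.

Its parameters satisfy

$$k+\nu k\le4\cdot2^{19.38q},\qquad kN\ge\frac{2^{10q+20qH_2(0.2)}}{20q+1}\ge\frac{2^{24.43q}}{20q+1}.$$

Choose the largest $q$ with $4\cdot2^{19.38q}\le n$. Since $24.43>1.26\cdot19.38$, we get $kN=\Omega(n^{1.26})$. All entries of the crossing are polynomially bounded in $n$. Lemma E.2 completes the proof. ∎

### E.4 Crossings from Sums of Squares

**Proof of part 4.** We use the following result of Gaspers (2026, Theorem 35). For every $N$, there are $p=N^{\sqrt2+o(1)}$ pairs of bilinear forms $f_l,f_l'$ with integer coefficients such that

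$$\Big(\sum_{i=1}^Nx_i^2\Big)\Big(\sum_{i=1}^Nu_i^2\Big)=\sum_{l=1}^pf_l(x,u)\,f_l'(x,u). \tag{13}$$

Any real identity of the form (13) yields an $(N,N,2p)$-crossing, as follows. Stack the $2p$ forms as $\Phi(x)u$, where $\Phi(x)=\sum_ix_i\Phi_i$ and $\Phi_i\in\mathbb R^{2p\times N}$. Let $J$ swap the two halves of $\mathbb R^{2p}$. Then (13) reads $\Phi(x)^\top J\Phi(x)=2\|x\|^2I_N$. Comparing coefficients gives

$$\Phi_i^\top J\Phi_j+\Phi_j^\top J\Phi_i=4\cdot\mathbf 1[i=j]\,I_N.$$

Hence (11) holds with $A_i=\frac14\Phi_i^\top J$, $K_j=\Phi_j$, $K_j'=\Phi_j^\top$ and $A_i'=\frac14J\Phi_i$.

We can choose $N=n^{1/\sqrt2-o(1)}$ with $N+2p\le n$. Lemma E.2 then gives error at least $\sigma DN/(23\sqrt T)$. ∎

Finally, suppose the left side of (13) is a sum of $p$ squares of complex bilinear forms. Taking real parts gives a real identity (13) with the same $p$, because $\operatorname{Re}(f^2)=(\operatorname{Re}f-\operatorname{Im}f)(\operatorname{Re}f+\operatorname{Im}f)$. By Lemma E.2, a gradient-only rate with leading term $O(\sigma Dn^{1-\delta}/\sqrt T)$ would force $N=O((N+2p)^{1-\delta})$. This is the implication stated in Section 7.
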